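# The Price of Calibration in Label Shift Adaptation: Minimax Rates under Monotone Miscalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The ELSA method of Tian, Zhang and Zhao (2023) estimates label shift weights by moment matching, without calibrating the classifier. We study how far this can be pushed when the number of classes is fixed and the weights are bounded. Let $n$ and $m$ be the source and target sample sizes. Let $\sigma$ be a lower bound on the smallest eigenvalue of the calibrated confusion matrix, and let $\varepsilon$ bound the calibration error. If $\varepsilon/\sqrt\sigma$ is small, one ELSA step has squared error $O_p\{1/(\sigma\min(n,m))\}$.

For small $\sigma$ and $\varepsilon/\sqrt\sigma$ above a constant, we determine the minimax squared error, in probability, under unknown monotone class-wise miscalibration. It exceeds the rate above by a factor $1+\Pi$, until it saturates at a constant. For two classes, $\Pi=\log(1/\sigma)/(n\sigma)$. For three or more classes, $\Pi=\min(\varepsilon,n^{-1/3})/(n\sigma^2)$ under one-versus-rest calibration maps, and $\Pi=1/(n^2\sigma^3)$ if the maps are followed by normalization. The lower bounds hold for all estimators. Moment matching with an undersmoothed calibration map, tuned using $\sigma$ and $\varepsilon$, attains them up to constants.

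## 1 Introduction

### 1.1 Background

Under label shift, the class proportions change between a labeled source domain and an unlabeled target domain, while $p(x\mid y)$ does not. Adapting a classifier then requires the importance weights $\omega_j=p_t(y=j)/p_s(y=j)$.

Tian et al. (2023) estimate these weights from the identity $E_s\{\omega_y h(x)\}=E_t\{h(x)\}$. Their ELSA estimator builds $h$ from the outputs of a classifier. They establish asymptotic normality for a fixed distribution, and their experiments indicate that the classifier need not be calibrated. They close by asking for the best choice of $h$.

Every $h$ gives a valid identity, so miscalibration does not bias the estimating equation. It can, however, hide the direction that separates two similar classes, and that direction must then be learned from labeled data. We determine the cost of learning it.

### 1.2 Problem Settings and Notation

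A fixed classifier outputs a probability vector $s=s(x)$ over $k\ge2$ classes. Label shift is preserved when $x$ is replaced by $s$, so we treat $s$ as the feature. We observe $n$ source pairs $(s,y)$ and $m$ target scores, all independent. Put $N=\min(n,m)$.

We write $E$ for the source expectation, $\|\cdot\|$ for the Euclidean or operator norm, and $\|f\|_2^2=E\|f\|^2$. The calibrated classifier and its soft confusion matrix are
$$
\eta_j=p_s(y=j\mid s),\qquad \Gamma=E(\eta\eta^\top).
$$
Let $\mathcal P(\sigma,\varepsilon)$ contain the label shift problems with
$$
\omega\in[0,W]^k,\qquad \lambda_{\min}(\Gamma)\ge\sigma,\qquad \|\eta-s\|_2\le\varepsilon .
$$

**Definition 1.1 (Monotone miscalibration).** The class $\mathcal P_{\rm norm}$ consists of the problems in $\mathcal P(\sigma,\varepsilon)$ for which there are nondecreasing $g_j:[0,1]\to[0,1]$ such that, almost surely,
$$
\eta_j=g_j(s_j)/Z,\qquad Z=\sum_{i=1}^k g_i(s_i)\ge\gamma .
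$$
The one-versus-rest class $\mathcal P_{\rm ovr}$ is the subclass with $Z\equiv1$.

In $\mathcal P_{\rm ovr}$, each score ranks the observations correctly for its class. This is the natural setting for isotonic calibration (Zadrozny and Elkan, 2002). The class $\mathcal P_{\rm norm}$ allows $g_j(u)=c_ju^{\alpha_j}$. For suitable $\gamma$, it therefore covers temperature, bias-corrected and vector scaling of $\log s$, with $(c_j,\alpha_j)$ in a compact subset of $(0,\infty)^2$. For $k=2$ the two classes coincide, since $s_2=1-s_1$.

We measure difficulty by the minimax squared error
$$
\mathcal R=\inf\Big\{r:\ \text{some estimator satisfies }\sup \Pr(\|\hat\omega-\omega\|^2>r)\le 0.1\Big\},
$$
where the supremum runs over the class in question. The minimax mean squared error is at least $\mathcal R/10$.

Throughout, $k$, $W\ge2$ and $\gamma\in(0,1]$ are fixed. Constants in $\lesssim$ and $\asymp$ may depend on them, but never on $n,m,\sigma,\varepsilon$.

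### 1.3 Related Work and Existing Bounds

One line of work treats the class separation as fixed. Vaz et al. (2019) obtain the minimax rate $1/N$ in that setting. Chow (2022) and Lee et al. (2025) study semiparametric efficiency. The factor $\Pi$ does not appear there, because it tends to zero when $\sigma$ is fixed.

A second line gives upper bounds that depend on conditioning. Lipton et al. (2018) use the confusion matrix of the given classifier. For maximum likelihood, Garg et al. (2020) bound $\|\hat\omega-\omega\|$ by a multiple of $(m^{-1/2}+\varepsilon)/\sigma$ when the relevant Hessian eigenvalues have order $\sigma$. Combined with the $n^{-1/3}$ rate of monotone regression, this requires $n\gg\sigma^{-3}$. We know of no earlier minimax lower bound for the weights that quantifies the cost of an unknown calibration map.

The closest technical results concern testing:

- Gerber and Polyanskiy (2024) find trade-offs involving the product of two sample sizes in likelihood-free testing.
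- Jia and Polyanskiy (2025) show that, for Gaussian $\ell_p$ bodies with $p<2$, the effective dimension depends on $n$. Our rate for $\mathcal P_{\rm norm}$ is an analogue of this phenomenon, and its lower bound uses sparse bumps as in Lepski and Spokoiny (1999).
- Wei et al. (2019) find a square-root logarithmic factor in Gaussian testing against the monotone cone. This parallels our binary case.

In our problem, a continuous parameter is estimated, the score distribution is unknown, and the $k$ monotone maps are coupled by the simplex constraint.

Our estimator borrows sample splitting from instrumental variables (Angrist and Krueger, 1995) and adaptive dyadic partitions from Birman and Solomjak (1967). It also uses the fact that an undersmoothed lasso nearly solves many score equations (van der Laan et al., 2023).

### 1.4 Contributions and Outline

Define the price of calibration $\Pi$ as follows.

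| Case | Model | $\Pi$ |
|---|---|---|
| I | $k=2$, either class | $\log(1/\sigma)/(n\sigma)$ |
| II | $k\ge3$, $\mathcal P_{\rm ovr}$ | $\min(\varepsilon,n^{-1/3})/(n\sigma^2)$ |
| III | $k\ge3$, $\mathcal P_{\rm norm}$ | $1/(n^2\sigma^3)$ |

Set
$$
\rho=\min\Big\{1,\ \frac{1+\Pi}{N\sigma}\Big\}.
$$
For small $\sigma$ and $\varepsilon/\sqrt\sigma$ above a constant, we prove three things.

1. No estimator beats $\rho$, however it recalibrates the classifier.
2. A moment-matching estimator attains $\rho$, with no logarithmic gap.
3. With $m=n$ and no bound on the calibration error, the sample size thresholds for consistency are $\sigma^{-1}\sqrt{\log(1/\sigma)}$, $\sigma^{-9/7}$ and $\sigma^{-4/3}$ in the three cases. For a calibrated classifier, $n\gg\sigma^{-1}$ suffices.

Section 2 states the lower bounds, Section 3 gives the estimator, and Section 4 discusses limitations. All proofs are in the appendix.

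## 2 Limits of Label Shift Adaptation

### 2.1 A Calibrated Benchmark

Fix positive working weights $\omega^\circ$. Put $\pi=n/(n+m)$ and $d_j=(\omega_j^\circ)^2/\pi+\omega_j^\circ/(1-\pi)$. One step of the ELSA fixed-point iteration matches the moments of the constant function and of $(s_j-s_k)/d^\top s$ for $j<k$.

**Proposition 2.1.** *There are $c,C>0$, depending only on $k,W,\omega^\circ$, with the following property. If $\varepsilon\le c\sqrt\sigma$, then throughout $\mathcal P(\sigma,\varepsilon)$ one ELSA step, clipped to $[0,W]^k$, satisfies $\|\hat\omega-\omega\|^2\le C/(N\sigma)$ with probability at least $0.9$.*

We set $\hat\omega=0$ if the linear system is singular. The proof is a routine perturbation argument. Replacing $s$ by $\eta$ shows that anyone who knows the calibration map can attain $1/(N\sigma)$.

### 2.2 Minimax Lower Bounds

**Theorem 2.2.** *There are $\sigma_0>0$ and $C_0\ge1$, depending only on $k$, such that the following holds. If $\sigma\le\sigma_0$ and $\varepsilon\ge C_0\sqrt\sigma$, then in each of Cases I–III,*
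$$
\mathcal R\gtrsim\rho\qquad\text{for all }n,m\ge1 .
$$

**Remark 2.3.** The third class matters for the following reason. With two classes, $\eta_1-\eta_2$ is monotone in the score, so its energy can hide only among about $\log(1/\sigma)$ quantile scales. With three classes, $\eta_1$ and $\eta_2$ can rise together while $\eta_3$ falls, and their difference can hide inside the steps of a common staircase. In Case II the labels reveal steps much higher than $n^{-1/3}$. In Case III normalization cancels the staircase, so higher steps can be used.

## 3 Rate-Optimal Moment Matching

### 3.1 The Estimation Method

Split the source sample into four folds of size $\lfloor n/4\rfloor$, and return $0$ if $n<4$. Write $\hat E_1,\dots,\hat E_4$ for the fold averages and $\hat E_t$ for the target average. Let $\mathcal T$ contain all indicators $1\{s_j>u\}$ and $1\{s_j\ge u\}$.

Folds 1 and 2 produce a mapping $h$ with values in $[-3,3]^k$. We then set $\hat H=\hat E_3(hh^\top)+\sigma I$ and solve the convex problem
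$$
\hat\omega\in\arg\min_{w\in[0,W]^k}\ \sup_{T\in\mathcal T}\big\|\hat H^{-1/2}\{\hat E_4(w_yTh)-\hat E_t(Th)\}\big\| . \tag{1}
$$
This is an over-identified version of the framework of Tian et al. It remains to define $h$. Let $\delta\in(0,1)$ be a small constant.

In Cases I and II, $h_j$ is a histogram. We cut the $s_j$ axis at empirical quantiles of fold 1, breaking ties with independent uniform variables attached to all observations. On each bin, $h_j$ is the frequency of class $j$ in fold 2, or zero if the bin is empty. The two cases differ in the quantile levels.

**Case I.** Take the levels $2^{-i}$ and $1-2^{-i}$ for $1\le i\le\lceil\log_2\{1/(\delta\sigma)\}\rceil$. Divide each resulting interval, except the two extreme ones, into $\lceil1/\delta\rceil$ equal parts.

**Case II.** Put
$$
a=\max\{\sqrt\sigma,\min(\varepsilon,n^{-1/3})\},\qquad Q=\lceil1/(\delta\sigma)\rceil,\qquad M=\lceil a^2/(\delta\sigma)\rceil .
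$$
As a pilot for $\eta_j$, use $s_j$ if $\varepsilon\le n^{-1/3}$, and otherwise use isotonic regression on fold 1. On $[i/Q,(i+1)/Q)$, let $F$ equal the pilot at the empirical $i/Q$-quantile, with value $0$ for $i=0$. Extend $F$ by $0$ to the left and by $1$ to the right.

For an interval $I$ with endpoints $l<r$, write $\operatorname{osc}_I F=F(r)-F(l)$. Write $cI$ for the concentric interval of length $c|I|$. The levels are obtained in three steps.

1. Start from the dyadic partition of $[0,1]$ with mesh in $(a/2,a]$. Keep bisecting any $I$ with $|I|(\operatorname{osc}_{3I}F)^2>a^3$.
2. Divide each final interval into $M$ equal parts.
3. Replace each cut point by the nearest multiples of $1/Q$ on both sides.

**Case III.** On fold 1, let $\tilde\eta$ minimize the average squared loss, to within $1/n$, over the functions $(g_j(s_j)/\max(Z,\gamma))_{j\le k}$. Let $\Psi(v)=v^2/2$ for $|v|\le2$ and $\Psi(v)=2|v|-2$ otherwise, so that $\Psi'$ clips to $[-2,2]$.

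For each $j$, put $Y=1\{y=j\}-\tilde\eta_j$. Over finite combinations $f_\beta=\sum_{T\in\mathcal T}\beta_TT$, minimize
$$
\hat E_2\{\Psi(f_\beta)-Yf_\beta\}+\delta\sigma\|\beta\|_1. \tag{2}
$$
A minimizer $\hat\beta$ exists because only finitely many $T$ differ on the fold. Set $h_j=\tilde\eta_j+\Psi'(f_{\hat\beta})$.

### 3.2 Theoretical Results

**Theorem 3.1.** *Under the conditions of Theorem 2.2, and for sufficiently small $\delta=\delta(k,W,\gamma)$, the estimator (1) satisfies $\|\hat\omega-\omega\|^2\lesssim\rho$ with probability at least $0.9$, uniformly over the class. Hence $\mathcal R\asymp\rho$ in Cases I–III.*

Substituting the values of $\Pi$ gives the following thresholds.

**Corollary 3.2.** *Let $m=n$, $\sigma\to0$ and $n\sigma\to\infty$. Take $\varepsilon=\sqrt2$, which leaves the calibration error unrestricted.*

| Case | $\mathcal R\to0$ if and only if | $\mathcal R\asymp1/(n\sigma)$ if and only if |
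|---|---|---|
| I | $n\gg\sigma^{-1}\sqrt{\log(1/\sigma)}$ | $n\gtrsim\sigma^{-1}\log(1/\sigma)$ |
| II | $n\gg\sigma^{-9/7}$ | $n\gtrsim\sigma^{-3/2}$ |
| III | $n\gg\sigma^{-4/3}$ | $n\gtrsim\sigma^{-3/2}$ |

**Remark 3.3.** The tolerance $\varepsilon\le c\sqrt\sigma$ in Proposition 2.1 cannot be improved beyond its constant by any method. For example, take Case III with $\varepsilon=C_0\sqrt\sigma$ and $m=n\asymp\sigma^{-4/3}$. The calibration error tends to zero, and ELSA with the true calibration map has squared error $O_p(n^{-1/4})$. Yet no estimator is uniformly consistent without that map.

## 4 Discussion

ELSA keeps the calibrated rate while the calibration error is a small multiple of $\sqrt\sigma$. Beyond a larger multiple, every method pays the factor $1+\Pi$, and moment matching with a suitable $h$ pays no more. The hard instances have balanced classes, two of which are difficult to tell apart. The bounds are therefore compatible with good performance of ELSA on well-separated benchmarks.

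We have not tracked the dependence on $k$, and our upper bounds hold at a fixed confidence level. The estimator uses $\sigma$, and also $\varepsilon$ in Case II. The pilot in Case III is a nonconvex fit, for which we make no computational claim. Adapting to $\sigma$ and letting $k$ grow are natural next questions.

# Appendix

## A Background

"With high probability" (whp) means with probability at least $1-\alpha$, for a small fixed $\alpha=\alpha(k)$. We use $O(k^2)$ such events, so their total failure probability can be kept below $0.1$.

Write $\lambda=\lambda_{\min}(\Gamma)\ge\sigma$ and $\zeta=\Gamma^{-1/2}\eta$, so that $E\zeta\zeta^\top=I$. Let $\hat E$ denote an average over $n$ independent observations.

We use two standard facts about the bracketing numbers $N_{[\,]}$.

**Monotone functions.** Monotone functions from $\mathbb R$ to $[0,1]$ satisfy $\log N_{[\,]}(r,L_2(\nu))\lesssim1/r$ for every probability measure $\nu$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

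**Maximal inequalities.** Let $\mathcal J(r)=\int_0^r\{1+\log N_{[\,]}(u)\}^{1/2}du$. A class with envelope $F$ satisfies $E\sup|(\hat E-E)f|\lesssim\mathcal J(\|F\|_2)/\sqrt n$. A class with $|f|\le b$ and $\|f\|_2\le r$ satisfies
$$
E\sup|(\hat E-E)f|\lesssim \frac{\mathcal J(r)}{\sqrt n}+\frac{b\,\mathcal J(r)^2}{r^2n}.
$$
See van der Vaart (1998), Corollary 19.35 and Lemma 19.36.

**Lemma A.1.** *Let $1\le V\le n$. Let $\mathcal F$ be a class of functions of $s$, bounded by $2$, with $\log N_{[\,]}(r,L_2(\nu))\lesssim V/r$ for every $\nu$.*

*(a) For any square-integrable $\phi$, $\ E\sup_{\mathcal F}|(\hat E-E)(\phi f)|\lesssim\|\phi\|_2\sqrt{V/n}$.*

*(b) If $|Y|\le1$, then whp, simultaneously for all $f\in\mathcal F$,*
$$
\hat E(Yf-f^2/2)\le C(V/n)^{2/3}+\|E(Y\mid s)\|_2^2-\|f\|_2^2/8 .
$$

*Proof.* For (a), take brackets for $\mathcal F$ under the measure tilted by $\phi^2/\|\phi\|_2^2$ and multiply them by $\phi$. Then apply the first maximal inequality with envelope $2|\phi|$.

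For (b), put $r_0=(V/n)^{1/3}$. The map $f\mapsto Yf-f^2/2$ is $3$-Lipschitz on $[-2,2]$ and vanishes at zero. For $r_0\le r\le4$, the second maximal inequality gives
$$
E\sup_{\|f\|_2\le r}|(\hat E-E)(Yf-f^2/2)|\lesssim\sqrt{Vr/n}+V/(rn)\lesssim r_0^{3/2}r^{1/2}.
$$
Divide by $r$, sum over $r=2^ir_0$, and apply Markov's inequality. Whp, the deviation is at most $C'r_0(\|f\|_2+r_0)$ for every $f$. Finally, use $E(Yf-f^2/2)\le\|E(Y\mid s)\|_2^2-\|f\|_2^2/4$ and $C'r_0\|f\|_2\le\|f\|_2^2/8+2C'^2r_0^2$. ∎

Both least-squares pilots of Section 3.1 range over classes that contain the truth and have entropy $O(1/r)$. In Case III this holds because $g\mapsto g/\max(\sum_i g_i,\gamma)$ is Lipschitz.

Apply part (b) with $Y=1\{y=j\}-\eta_j$ and $f$ equal to a candidate minus $\eta_j$, summing over $j$ in Case III. At the fitted pilot, the left side is at least $-1/n$. Hence, whp,
$$
\|\tilde\eta_j-\eta_j\|_2^2\lesssim n^{-2/3}. \tag{3}
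$$

## B Proofs

### B.1 Proof of Proposition 2.1

We may assume that $N\sigma$ is large. Rescale $d$ so that $1\le d_j\le\kappa$, where $\kappa=(\max_j\omega_j^\circ/\min_j\omega_j^\circ)^2$.

The vectors $d$ and $e_j-e_k$, $j<k$, form a basis. So the ELSA step solves $\hat Aw=\hat b$, where $h=s/d^\top s$, $\hat A=\hat E(he_y^\top)$ and $\hat b=\hat E_th$. We have
$$
\Gamma^{-1/2}(E\hat A)\Gamma^{-1/2}=E\frac{\zeta\zeta^\top}{d^\top s}+\Gamma^{-1/2}E\frac{(s-\eta)\zeta^\top}{d^\top s}.
$$
The first term is at least $I/\kappa$, and the second has norm at most $\varepsilon/\sqrt\sigma\le c$.

Since $\|\Gamma^{-1/2}h\|_2\lesssim1$, the sampling error of $\Gamma^{-1/2}\hat A\Gamma^{-1/2}$ has second moment $O(1/(n\sigma))$. For $c=1/(2\kappa)$, this matrix therefore has a bounded inverse whp. The vector $\Gamma^{-1/2}(\hat b-\hat A\omega)$ is centered, with second moment $O(1/N)$. Thus $\|\Gamma^{1/2}(\hat A^{-1}\hat b-\omega)\|^2\lesssim1/N$ whp. The claim follows because $\Gamma\succeq\sigma I$ and clipping does not increase the Euclidean error. ∎

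### B.2 Proof of Theorem 2.2

#### Step 1: A family of problems

Fix an injective curve $s(u)$, $u\in[0,1]$, that avoids the vertices of the simplex. Take functions with $1/4\le B\le1/2$, $|\psi|\le1/8$ and $\int\psi=0$. When $k=2$, take $B\equiv1/2$. For $0\le t\le1/2$, put
$$
f^t=\big(B+(1-t)\psi,\ B-(1+t)\psi,\ 1-2B\big),\qquad \omega^t=(1+t,1-t,1,\dots,1).
$$

Define a source law $P^t$ as follows. With probability $1/(k-1)$, draw $(u,y)$ from the density $f^t_y(u)$ and report $(s(u),y)$. For each $j\ge3$, with probability $1/(k-1)$, report $(e_j,j)$.

Hypothesis $t$ has weights $\omega^t$. Its source law depends on which sample is larger:

- If $m\ge n$, the source is $P^t$. The target density of $u$ on the curve is then $1$.
- If $m<n$, the source is $P^0$. The target density of $u$ on the curve is then $1+2t\psi$.

Both are valid label shift problems. Under $P^t$, the posterior on the curve is $f^t/(1-2t\psi)$. Hence
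$$
|\eta_j-(B,B,1-2B)_j|\le2|\psi|. \tag{4}
$$

There is also a constant $C_1=C_1(k)\ge1$ such that
$$
\lambda_{\min}(\Gamma)\ge C_1^{-1}\textstyle\int\psi^2. \tag{5}
$$
To see this, let $q^2=v^\top\Gamma v$. The vertices give $|v_j|\lesssim q$ for $j\ge3$. The curve shows that
$$
(v_1+v_2)B+v_3(1-2B)+\{v_1-v_2-t(v_1+v_2)\}\psi
$$
has $L_2[0,1]$ norm $O(q)$. Integrating it gives $|v_1+v_2|\lesssim q$. It follows that $|v_1-v_2|(\int\psi^2)^{1/2}\lesssim q$, which proves (5).

#### Step 2: Reduction to a calculation on one block

We will divide $[0,1]$ into blocks. On each block, $(B,\psi)$ is determined by a latent variable $z$, drawn independently across blocks. We compare the resulting mixtures at $t=0$ and $t=\tau$.

Give the statistician Poisson numbers of observations, with means $200n$ and $200m$. By Chebyshev's inequality, these supply the original sample sizes except with probability less than $0.02$. Suppose that the two Poissonized mixtures satisfy
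$$
\log(1+\chi^2)\le\mathcal I\tau^2\qquad\text{for all }\tau\le1/2 .
$$
For $\tau^2=\min\{1/4,1/(2\mathcal I)\}$, their total variation distance is at most $1/2$. An estimator with squared error at most $\tau^2/4$, with probability $0.9$, would give a test with both errors below $0.12$. This is impossible, so
$$
\mathcal R\gtrsim\min(1,1/\mathcal I). \tag{6}
$$

The observations at the vertices carry no information. The others form a Poisson process on $[0,1]\times\{1,2,3,\text{target}\}$ with intensity $\Lambda_z+t\Delta_z$. With $\kappa=200/(k-1)$,
$$
\Lambda_z=\kappa(nf^0,\ m),\qquad
\Delta_z=\begin{cases}-\kappa n\psi\,(1,1,0,0),&m\ge n,\\ 2\kappa m\psi\,(0,0,0,1),&m<n.\end{cases}
$$
We drop the third coordinate when $B\equiv1/2$. Otherwise we will have $B\le3/8$. Thus all retained source intensities have order $n$.

Fix a block and let $z,z',z''$ be independent copies of its latent variable. Let $\langle\phi,\phi'\rangle=\int\phi\phi'/\Lambda_{z''}$, integrated over the block and summed over coordinates. Define
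$$
\begin{aligned}
X_0&=\langle\Lambda_z-\Lambda_{z''},\Lambda_{z'}-\Lambda_{z''}\rangle,&X_1&=\langle\Delta_z,\Lambda_{z'}-\Lambda_{z''}\rangle,\\
X_2&=\langle\Delta_{z'},\Lambda_z-\Lambda_{z''}\rangle,&X_3&=\langle\Delta_z,\Delta_{z'}\rangle .
\end{aligned}
$$
Note that $X_1=X_2=0$ when $m<n$.

The densities $p_z^t$ of the Poisson processes satisfy
$$
\int p_z^t\,p_{z'}^{t'}/p_{z''}^0=\exp(X_0+tX_1+t'X_2+tt'X_3).
$$
Jensen's inequality gives $1/E_{z''}p^0_{z''}\le E_{z''}(1/p^0_{z''})$. Expanding the square in the definition of $\chi^2$ then yields
$$
\chi^2_{\rm block}\le E_{z,z',z''}\Big[e^{X_0}\big\{(e^{\tau X_1}-1)(e^{\tau X_2}-1)+e^{\tau(X_1+X_2)}(e^{\tau^2X_3}-1)\big\}\Big]. \tag{7}
$$
The mixtures are products over blocks, so $\log(1+\chi^2)\le\sum\chi^2_{\rm block}$.

If the latent variables are fixed, then $X_0=X_1=X_2=0$ and $\log(1+\chi^2)=\tau^2\sum X_3\lesssim\tau^2N\int\psi^2$. Therefore any single admissible pair $(B,\psi)$ with $\int\psi^2\asymp\sigma$ proves
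$$
\mathcal R\gtrsim\min\{1,1/(N\sigma)\}. \tag{8}
$$
Such pairs are exhibited below. Beyond (8), we need only treat the situation in which $n\sigma\ge1$ and $\Pi$ exceeds a large constant.

#### Step 3: Three or more classes

Put $a_*=200\sqrt{C_1\sigma}$. Take $\sigma_0$ and $C_0$ so that $2a_*\le\min(1,\varepsilon)$. Let $a\ge a_*$ be the reciprocal of an integer. Use the blocks $[ia,(i+1)a)$, each divided into $M=\lfloor a^2/a_*^2\rfloor$ equal cells.

The latent variable is $z=(L,\xi)$, where $L$ is a uniform cell and $\xi$ is an independent uniform sign. Let $\psi$ equal $\xi a/200$ on the first half of cell $L$, equal $-\xi a/200$ on the second half, and vanish on the rest of the block. Then
$$
C_1\sigma\le\textstyle\int\psi^2\le2C_1\sigma ,
$$
so (5) gives the eigenvalue condition.

Define a staircase $S$ as follows. On block $i$ it starts at $1/4+ia/8$. It jumps by $a/24$ at the left end, the midpoint and the right end of cell $L$. Thus $S$ is nondecreasing, lies in $[1/4,3/8]$, and rises by at least $a/24$ wherever $\psi$ changes.

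*Membership in Case II.* Take $B=S$ and $s(u)=(b,b,1-2b,0,\dots,0)$, where $b=1/4+u/8$. By (4), each of $\eta_1,\eta_2,\eta_3$ is within $a/100$ of the corresponding coordinate of $(S,S,1-2S)$.

Since $a/50<a/24$, the functions $\eta_1,\eta_2$ are nondecreasing in $u$ and $\eta_3$ is nonincreasing. So $\eta_j=g_j(s_j)$ with $g_j$ nondecreasing. The values $g_j(0)=0$ and $g_j(1)=1$ handle the vertices and the remaining classes. Also $\|\eta-s\|\le\sqrt6a/8+\sqrt3a/100\le a$. The problem therefore lies in $\mathcal P_{\rm ovr}$ whenever $a\le\varepsilon$.

Taking $a\in[a_*,2a_*]$ proves (8) for both Cases II and III.

*Membership in Case III.* Take $B\equiv1/2$ and $s(u)=(\frac{1-b}2,\frac{1-b}2,b,0,\dots,0)$, where $b=\sigma(1-u)$. For $j=1,2$, put $g_j(s_j(u))=4S(u)\eta_j(u)$ and $g_j(0)=0$. For $j\ge3$, put $g_j(v)=1\{v=1\}$.

By (4), $4S\eta_j$ is within $0.015a$ of $2S$, whose jumps are at least $a/12$. So $g_1,g_2$ extend to nondecreasing functions into $[0,1]$. We have $Z=4S\ge1$ on the curve and $Z=1$ at the vertices. Finally, (4) gives $\|\eta-s\|_2\lesssim\sqrt\sigma$. The problem lies in $\mathcal P_{\rm norm}$ once $C_0$ is large.

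*Choice of $a$.* Let $\bar a=\min(\varepsilon,n^{-1/3})$ in Case II and $\bar a=1/(n\sigma)$ in Case III. In both cases, $\Pi=\bar a/(n\sigma^2)$.

If $\bar a<2a_*$, then $n\gtrsim\sigma^{-3/2}$ and $\Pi\lesssim1$, so (8) suffices. Otherwise take $a\in[\bar a/2,\bar a]$. Then $na\sigma\le1$ in both cases.

Moreover, $X_0=O(1)$. In Case II this follows from $|X_0|\lesssim na^3\le1$. In Case III the intensities differ only on the selected cells, so $|X_0|\lesssim na^3/M\asymp na\sigma$.

*The divergence.* Suppose first that $L\ne L'$. Then $X_3=0$, and at least one of $L,L'$ differs from $L''$. By symmetry, say $L\neq L''$. On cell $L$, both $\Lambda_{z'}$ and $\Lambda_{z''}$ are constant, while $\Delta_z$ integrates to zero. So $X_1=0$, and the integrand in (7) vanishes.

Now suppose that $L=L'$, which has probability $1/M$. Then $|X_1|,|X_2|,|X_3|\lesssim Na\sigma$. Also $X_0=X_{\rm out}+O(na\sigma)$, where $X_{\rm out}$ is the integral outside cell $L$ and does not depend on $\xi,\xi'$. The integrand in (7) is therefore
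$$
\tau^2e^{X_{\rm out}}X_3+O(\tau^2Nna^2\sigma^2).
$$
Here $X_3$ is $\xi\xi'$ times a quantity that does not depend on these two signs. So the first term has mean zero, and
$$
\chi^2_{\rm block}\lesssim\tau^2Nna^2\sigma^2/M\asymp\tau^2Nn\sigma^3 .
$$
There are $1/a$ blocks. Thus (6) applies with $\mathcal I\asymp Nn\sigma^3/a\asymp N\sigma/\Pi$. Together with (8), this proves Cases II and III.

#### Step 4: Two classes

Take $B\equiv1/2$ and $s(u)=(1/2-\sigma u,\ 1/2+\sigma u)$. Let $J,M$ be positive integers with $JM\le\ell:=\frac14\log_4(1/\sigma)$. Put
$$
\theta^2=C_1\sigma/J,\qquad q_i=16^{-Mi}/2\quad(0\le i<J),\qquad q_J=0 .
$$
Block $i$ consists of $(q_{i+1},q_i]$ and its reflection about $1/2$. Its latent variable $L$ is uniform on $\{0,\dots,M-1\}$. On $(q_{i+1},q_i]$, set
$$
\psi(u)=\theta q_i^{-1/2}\times\begin{cases}2^L,&u\le q_i4^{-L},\\2^{-M},&u>q_i4^{-L}.\end{cases}
$$
Extend it by $\psi(1-u)=-\psi(u)$ for $u<1/2$.

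The values on $(q_{i+1},q_i]$ lie between $\theta q_i^{-1/2}2^{-M}$ and $\theta q_i^{-1/2}2^{M}$. The upper bound equals the lower bound for the next block, so $\psi$ is nonincreasing.

Direct integration gives $C_1\sigma\le\int\psi^2\le3C_1\sigma$. Also $|\psi|\le\theta4^{JM}\le\sqrt{C_1}\sigma^{1/4}\le1/8$ for small $\sigma_0$. Under $P^t$, the posterior $\eta_1=1/2+\psi/(1-2t\psi)$ increases with $\psi$, so it is nondecreasing in $s_1$. By (4) and (5), the problem belongs to the class when $C_0$ is large. Taking $J=M=1$ proves (8).

When $n\sigma\ge1$ and $\Pi$ is large, take $J=\lceil n\sigma\rceil$ and $M=\lfloor\ell/J\rfloor\asymp\Pi$. Then $n\theta^2\le C_1$. On each block,
$$
\textstyle\int|\psi_L\psi_{L'}|\lesssim\theta^2\,2^{-|L-L'|}.
$$
Consequently all four $X_i$ are $O(1)$, and
$$
|X_1|+|X_3|\lesssim N\theta^2\big(2^{-|L-L'|}+2^{-|L-L''|}\big).
$$
The integrand in (7) is $O\{\tau^2(|X_1|+|X_3|)\}$, and $2^{-|L-L'|}$ has mean at most $3/M$. Summing over the blocks, (6) applies with $\mathcal I\asymp JN\theta^2/M\asymp N\sigma/\Pi$. ∎

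### B.3 Proof of Theorem 3.1

Changing $n$ by a constant factor changes $\rho$ by a constant factor, so we write $n$ for the fold size. We choose $\delta$ first. Since $\hat\omega\in[0,W]^k$, we may then assume that $\rho$ is smaller than any constant we need. In particular, $n\sigma/(1+\Pi)$ is large.

#### Step 1: What moment matching needs

The next lemma allows $h$ to be far from $\eta$, provided that its error is nearly orthogonal to $Z\zeta$.

**Lemma B.1.** *Fix $h$ with values in $[-3,3]^k$, and let $K\ge1$. Suppose that*
$$
\|h-\eta\|_2^2\le K\lambda,\qquad \big\|E\{Z(h-\eta)\zeta^\top\}\big\|\le\gamma\sqrt\lambda/2. \tag{9}
$$
*Then the estimator (1) satisfies $\|\hat\omega-\omega\|^2\lesssim K/(N\sigma)$ whp.*

*Proof.* Let $H=E(hh^\top)+\sigma I$. By (9), $H\preceq5K\Gamma$. Also,
$$
E\|H^{-1/2}(\hat H-H)H^{-1/2}\|^2\le n^{-1}E\|H^{-1/2}h\|^4\le 9k^2/(n\sigma).
$$
So $H/2\preceq\hat H\preceq2H$ whp. Condition on such a fold 3. Then $\hat H^{-1/2}h$ has bounded second moment under the source. The same holds under the target, because $\omega\le W$.

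The population version of the criterion in (1) is
$$
\mathcal L(w)=\sup_{T\in\mathcal T}\|\hat H^{-1/2}E(Th\eta^\top)(w-\omega)\|.
$$
Apply Lemma A.1(a) to $\mathcal T$, separately for each coordinate, each source label and the target sample. Whp, the two criteria differ by $O(N^{-1/2})$ uniformly in $w$. Since $\mathcal L(\omega)=0$, we get $\mathcal L(\hat\omega)\lesssim N^{-1/2}$.

Each $g_j(s_j)=\int_0^11\{g_j(s_j)>u\}\,du$ is an average of members of $\mathcal T$. With $v=\hat\omega-\omega$, this gives
$$
k\,\mathcal L(\hat\omega)\ge\|\hat H^{-1/2}E(Zh\eta^\top)v\|\ge(10K)^{-1/2}\|\Gamma^{-1/2}E(Zh\eta^\top)v\| .
$$
Finally,
$$
\Gamma^{-1/2}E(Zh\eta^\top)\Gamma^{-1/2}=E(Z\zeta\zeta^\top)+\Gamma^{-1/2}E\{Z(h-\eta)\zeta^\top\}.
$$
The first term is at least $\gamma I$, and the second has norm at most $\gamma/2$. Hence $\mathcal L(\hat\omega)\gtrsim\sqrt{\sigma/K}\,\|v\|$. ∎

It remains to verify (9), whp, with $K\lesssim1+\Pi$.

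#### Step 2: Histograms

In Cases I and II we use the representation with $Z\equiv1$. Condition on fold 1. Let $\bar\eta_j$ be the population average of $\eta_j$ on each bin. Suppose that each partition has at most $D$ bins, with masses $p_c$, and that
$$
\|\bar\eta_j-\eta_j\|_2^2\le C\delta\lambda,\qquad \sum_ce^{-np_c}\le\alpha, \tag{10}
$$
where $C$ does not depend on $\delta$.

Whp, no bin is empty in fold 2. Given positive bin counts $n_c$, the errors of the bin frequencies are independent and centered, with variances at most $1/n_c$. Moreover, $E(1\{n_c>0\}/n_c)\le2/(np_c)$. Restricted to the event that no bin is empty, we obtain two bounds:

- The quantity $\|h_j-\bar\eta_j\|_2^2$ has expectation at most $2D/n$.
- The quantity $[E\{(h_j-\bar\eta_j)\zeta_i\}]^2$ has expectation at most $\sum_c2\{E(\zeta_i1_c)\}^2/(np_c)\le2/n$.

By Markov's inequality, whp,
$$
\|h-\eta\|_2^2\lesssim\delta\lambda+D/n,\qquad \|E\{(h-\eta)\zeta^\top\}\|\lesssim\sqrt{\delta\lambda}+n^{-1/2}.
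$$
For small $\delta$ and large $n\sigma$, this gives (9) with $K\lesssim1+D/(n\sigma)$.

To check (10), let $U$ be the probability transform of $s_j$ after ties are broken. It is uniform under the source, and $\eta_j$ is a nondecreasing function of it. A bin between quantile levels at distance $\ell$ has mass distributed as $\mathrm{Beta}(r,n+1-r)$, with $r=n\ell+O(1)$.

#### Step 3: Case I

Here $D\lesssim\log(1/\sigma)$, and the nominal bin lengths satisfy $\sum_c1/\ell_c\lesssim1/\sigma$. These two constants depend on $\delta$. By Chebyshev's inequality, every $p_c$ is within a factor $2$ of $\ell_c$, except with probability $O(1/(n\sigma))$. On that event $\sum_ce^{-np_c}\lesssim1/(n\sigma)$, which gives the second part of (10).

Write $\eta_1=G(U)$. The two extreme bins contribute at most $4\delta\sigma$ to the approximation error. Every other bin $[l,r]$, on the $U$ scale, satisfies $r-l\le4\delta\min(l,1-r)$.

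Let $G_+$ and $G_-$ be the positive and negative parts of $G-E\eta_1$. Then
$$
\{G(r)-G(l)\}^2\le2\{G_+(r)^2-G_+(l)^2\}+2\{G_-(l)^2-G_-(r)^2\}.
$$
By monotonicity and telescoping,
$$
\sum(1-r)\{G_+(r)^2-G_+(l)^2\}\le\int G_+^2,\qquad \sum l\,\{G_-(l)^2-G_-(r)^2\}\le\int G_-^2 .
$$
So the inner bins contribute at most $8\delta\operatorname{Var}(\eta_1)$. For two classes, $\operatorname{Var}(\eta_1)=\det\Gamma\le\lambda$. The same argument applies to $\eta_2$. Thus (10) holds and $K\lesssim1+\Pi$.

#### Step 4: Case II

The following lemma turns a pilot that is accurate to $a$ into bins with a much smaller approximation error.

**Lemma B.2.** *Steps 1 and 2 of the Case II construction produce $O(M/a)$ intervals. For every nondecreasing $G:[0,1]\to[0,1]$, these intervals satisfy*
$$
\sum_I|I|(\operatorname{osc}_IG)^2\lesssim\frac1M\Big\{a^2+\int_0^1(G-F)^2\Big\}.
$$

*Proof.* Dividing an interval into $M$ equal parts reduces its contribution by a factor of at least $M$, because oscillations of $G$ are nonnegative and additive. So we may take $M=1$.

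Intervals of length at most $a^3$ are never split. Over the dyadic intervals of a given length $\ell$, the numbers $\operatorname{osc}_{3I}F$ sum to at most $3$. So at most $3\sqrt{\ell/a^3}$ of them are split. Summing over dyadic $\ell\le a$ gives $O(1/a)$ final intervals.

Extend $G$ in the same way as $F$. For a final interval $I$, $\operatorname{osc}_IG$ is at most the difference between the averages of $G$ on the two components of $2I\setminus I$. Compare these averages with those of $F$ and use the Cauchy–Schwarz inequality. This gives
$$
|I|(\operatorname{osc}_IG)^2\le2|I|(\operatorname{osc}_{3I}F)^2+8\int_{2I}(G-F)^2\le2a^3+8\int_{2I}(G-F)^2 .
$$

It remains to show that the intervals $2I$ have bounded overlap. Suppose that $I,I'$ are final, $2I$ meets $2I'$, and $|I'|\le|I|/16$. The parent $I''$ of $I'$ was split. The interval $3I''$ contains $2I'$ and has length at most $3|I|/8$, so $3I''\subset3I$. But then $I$ also meets the splitting rule, which is a contradiction.

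Thus overlapping intervals have lengths within a factor $8$, and each point lies in $O(1)$ of the intervals $2I$. Summing the last display proves the lemma. ∎

The conditions $\rho<1$ and $\varepsilon\ge\sqrt\sigma$ imply $\min(\sqrt\sigma,n^{-1/3})\lesssim n^2\sigma^3$. Hence $n\sigma\gtrsim n^{1/5}$.

Consider the $Q$ elementary bins cut at the levels $i/Q$. By the binomial Chernoff bound, all their masses lie in $[1/(2Q),2/Q]$, except with probability at most $2Qe^{-cn/Q}$. This probability is small. Our bins are unions of elementary bins, so the second part of (10) follows as well.

Map $[i/Q,(i+1)/Q]$ linearly onto the corresponding elementary bin on the $U$ scale. The slopes of this map lie in $[1/2,2]$. Let $G$ be $\eta_j$ in the new coordinate.

The pilot has squared error $O(a^2)$, either by (3) or by the bound $\varepsilon$. Replacing the monotone pilot by the step function $F$ changes it by at most $1/Q$ in squared $L_2$ norm. Therefore $\int(G-F)^2\lesssim a^2$.

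After the rounding in step 3, each bin is either a single elementary bin or is contained in an interval of Lemma B.2. Bins of the first kind contribute $O(1/Q)$ in total. Hence
$$
\|\bar\eta_j-\eta_j\|_2^2\lesssim a^2/M+1/Q\le2\delta\sigma ,
$$
which proves (10).

The number of bins is $D\lesssim a/\sigma$. If $a=\min(\varepsilon,n^{-1/3})$, then $D/(n\sigma)\lesssim\Pi$. Otherwise $a=\sqrt\sigma>n^{-1/3}$, and $D/(n\sigma)\lesssim1$. In both cases $K\lesssim1+\Pi$.

#### Step 5: Case III

Condition on a pilot satisfying (3), and fix $j$. Put $V=C_3(1+\Pi)$, where $C_3$ is chosen below. Since $\rho$ is small, $V/(n\sigma)$ is small, and in particular $V\le n$.

If $\|\beta\|_1\le V$, then $f_\beta$ is a sum of $k$ differences of monotone functions with values in $[0,V]$. So $\mathcal F=\{\Psi'(f_\beta):\|\beta\|_1\le V\}$ satisfies the assumptions of Lemma A.1.

For $|Y|\le1$ and every real $v$, we have $Yv-\Psi(v)\le Y\Psi'(v)-\Psi'(v)^2/2$. Combine this with Lemma A.1(b) and (3). Whp, every $\beta$ with $\|\beta\|_1\le V$ and nonpositive objective (2) satisfies
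$$
\delta\sigma\|\beta\|_1+\|\Psi'(f_\beta)\|_2^2/8\le C_2(V/n)^{2/3}, \tag{11}
$$
where $C_2\ge1$ does not depend on $V$. Choose $C_3$ so large that $C_2(V/n)^{2/3}<\delta\sigma V$. This is possible because $\Pi=1/(n^2\sigma^3)$.

By convexity, the objective is nonpositive on the segment from $0$ to $\hat\beta$. By (11), no point of this segment has $\|\beta\|_1=V$. Hence $\|\hat\beta\|_1<V$, and (11) applies to $\hat\beta$. Together with (3), it gives
$$
\|h_j-\eta_j\|_2^2\lesssim(V/n)^{2/3}\le\sigma V .
$$
This is the first part of (9), with $K\lesssim1+\Pi$.

For the second part, the optimality conditions of (2) give
$$
\big|\hat E_2[(1\{y=j\}-h_j)T]\big|\le\delta\sigma\qquad\text{for all }T\in\mathcal T .
$$
By averaging, the same bound holds with $g_i(s_i)$ in place of $T$. Since $Z\zeta=\Gamma^{-1/2}(g_i(s_i))_{i\le k}$, we obtain
$$
\big\|\hat E_2[(1\{y=j\}-h_j)Z\zeta]\big\|\le\delta\sqrt{k\lambda}.
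$$

Now $1\{y=j\}-h_j=Y-\Psi'(f_{\hat\beta})$ and $\|Z\zeta_i\|_2\le k$. Apply Chebyshev's inequality to the term in $Y$ and Lemma A.1(a) to the other term. Whp, replacing $\hat E_2$ by $E$ costs $O(\sqrt{V/n})$. Therefore
$$
\|E\{Z(h_j-\eta_j)\zeta\}\|\le\delta\sqrt{k\lambda}+O(\sqrt{V/n}).
$$
Both $\delta$ and $V/(n\sigma)$ are small, so the second part of (9) follows. Lemma B.1 completes the proof. ∎
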